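# A mean value search that beats bisection, with nearly matching lower bounds for Lipschitz and weakly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cutting plane method of Davis, Drusvyatskiy, Lee, Padmanabhan, and Ye [2] rests on an effective mean value theorem. Given a segment of length $\delta$ along which $f$ fails to decrease at average rate $\epsilon/3$, it needs a point where the rate of decrease is at most $\epsilon/2$. They find one by sampling, in $O(L/\epsilon)$ evaluations for $L$-Lipschitz functions, or by bisection, in $O(\log(\delta\rho/\epsilon))$ evaluations for $\rho$-weakly convex ones. We show that the better of these two is not optimal. Up to factors polynomial in $\log\log(\delta\rho/\epsilon)$, the randomized complexity of the problem for $\delta\rho\ge L$ is
$$\min\Big\{L/\epsilon,\ \ \log^{1/3}(\delta\rho/\epsilon)\,\log^{2/3}(L/\epsilon)\Big\},$$
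while its deterministic complexity is $\log(\delta\rho/\epsilon)$. The new search uses only function values and never errs. It improves the low-dimensional rate of [2] for weakly convex functions, and gives the same saving for the Armijo–Wolfe line search.

## 1 Introduction

Bisection is the standard way to turn the mean value theorem into an algorithm. For a function $h\colon[0,1]\to\mathbb R$ and an interval $I=[u,v]$, consider the slope $M(I)=(h(v)-h(u))/(v-u)$. If $I'$ and $I''$ are the two halves of $I$, then
$$M(I)=\tfrac12\big(M(I')+M(I'')\big).\tag{1.1}$$
Keeping the steeper half $K$ times produces an interval of length $2^{-K}$ whose slope is at least $M([0,1])$. When $h$ is regular at that scale, a point with a nearly as large derivative is at hand.

Descent methods use this procedure whenever a trial step fails. It underlies the usual Armijo–Wolfe line search [17, 14]. The same task arises in implementing Goldstein's method [6] for Lipschitz functions, where a failed step must be converted into a gradient that explains the failure. The dimension-free algorithms of [18, 2, 16] need such a gradient only in expectation, so one random sample suffices. The low-dimensional algorithm of Davis, Drusvyatskiy, Lee, Padmanabhan, and Ye [2] needs a valid cutting plane, and obtains it from a subroutine called the *inner product oracle*. For an $L$-Lipschitz, $\rho$-weakly convex objective, set
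$$B=L/\epsilon,\qquad \kappa=\delta\rho/\epsilon .$$
Lemma 3.1 of [2] implements the oracle in two ways: by $O(B)$ random samples, or by $O(\log\kappa)$ bisection steps.

Later work has kept these two tools. Jordan et al. [7] use bisection to derandomize the dimension-free method for smooth functions. Kong and Lewis [10] bound the cost of bisection by a modulus of nonconvexity, and Gebken [5] studies when it terminates. Recent lower bounds concern the whole optimization problem, either in high dimension [11] or for deterministic algorithms [12, 3]. To our knowledge, the following question has not been considered.

> *Is the better of sampling and bisection an optimal implementation of the inner product oracle?*

Our first contribution is a negative answer. Define
$$r=\frac{\log\kappa}{\log B},\qquad Q=(\log\kappa)^{1/3}(\log B)^{2/3}=r^{1/3}\log B .$$
Bisection costs $r\log B$. In Section 2 we implement the oracle with $O(Q\log 2r)$ function evaluations in expectation. This quantity then replaces the factor $\log\kappa$ in the rate of [2] for weakly convex functions, and in the cost of an Armijo–Wolfe line search. The gain appears when $\kappa$ is superpolynomial in $B$. For example, if $\log\kappa=B$, both earlier implementations cost order $B$, and ours costs $O(B^{1/3}\log^{5/3}B)$.

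Our second contribution (Section 3) is that the cube root is necessary. Every randomized algorithm needs $\Omega(\min\{B,\,Q/\log 2r\})$ queries, even if the gradient is $\rho$-Lipschitz and each query returns all local information. In particular, sampling is optimal up to a constant for general Lipschitz functions, and so is bisection when $\kappa$ is polynomial in $B$. Between these extremes our bounds differ by a factor $O(\log^2 2r)$. Deterministic algorithms need $\Omega(\log\kappa/\log\log\kappa)$ queries. These lower bounds apply to the oracle, to the line search, and to certifying stationarity by observed gradients. We do not claim that the overall cutting plane rate is optimal.

The algorithm tries to skip $w$ bisection steps at once by moving to a random subinterval. Suppose this nearly always lowers the slope. By (1.1), the lost slope must be stored in a few much steeper subintervals. We reach one of them by following a threshold that is repeatedly reflected upward. The reflections preserve measure, which forces the slope to double after about $\sqrt w$ of them. There are about $K/w$ skips and $\log B$ doublings, and balancing $K/w$ against $\sqrt w\log B$ gives the cube root.

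The reflection walk is a measure-theoretic instance of the Garsia–Milne involution principle [4], and its length is bounded by the counting behind Kac's lemma [8]. Our lower bound is related in spirit to the nested intervals of Kornowski and Shamir [13], and to search in trees with random weights [1, 15].

**Notation.** The symbol $\mathbb B_\delta(x)$ stands for the open Euclidean ball, and logarithms are natural unless marked. A function is $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex. The Goldstein subdifferential $\partial_\delta f(x)$ is the convex hull of all Clarke subgradients at points of $\mathbb B_\delta(x)$. The point $x$ is $(\delta,\epsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$. A dyadic subinterval of $[0,1]$ has *depth* $j$ if its length is $2^{-j}$. We assume $2\le B\le\kappa$; the case $\kappa<B$ is settled after Theorem 3.2.

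## 2 Bisection with Reflections

This section develops the new search and derives its consequences. We begin with the problem it solves.

**Definition 1** (Inner product problem). We are given a point $x$ and a unit vector $e$ such that $f$ is differentiable almost everywhere on the segment $[x,x-\delta e]$ and
$$f(x-\delta e)>f(x)-\delta\epsilon/3.\tag{2.1}$$
The task is to find $z\in\mathbb B_\delta(x)$ with $\langle\nabla f(z),e\rangle\le\epsilon/2$.

**Theorem 2.1** ([2, Theorem 3.7 and the proof of Theorem 3.2]). *Let $f\colon\mathbb R^d\to\mathbb R$ be $L$-Lipschitz and let $\Delta=f(x_0)-\inf f$. A $(\delta,\epsilon)$-stationary point can be found by solving $O\big((1+\frac{\Delta}{\delta\epsilon})\,d\log B\big)$ inner product problems, with a number of further function and gradient evaluations of the same order.*

That method perturbs each trial direction at random, which supplies the differentiability in Definition 1. We apply the test (2.1) to the perturbed direction.

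Restricting $f$ to the segment leaves a function $h$ on $[0,1]$. Our goal is to find a very short interval on which $h$ has positive slope.

Fix a dyadic interval $I$ with $M(I)>0$, and let $w$ be a power of two. A string $\omega\in\{0,1\}^w$ determines nested intervals $I=I_0(\omega)\supset\dots\supset I_w(\omega)$, where the bit $\omega_j$ selects a half of $I_{j-1}(\omega)$. Define the relative slopes and the truncated gains
$$m_j(\omega)=\frac{M(I_j(\omega))}{M(I)},\qquad \gamma_j(\omega)=\min\{(m_j(\omega)-1)_+,\,1\}.$$
Each $m_j(\omega)$ costs two evaluations of $h$. By (1.1), flipping $\omega_j$ leaves $m_{j-1}$ unchanged and replaces $m_j$ by $2m_{j-1}-m_j$.

We will compare these slopes with a threshold $y$. Call $y$ *generic* if no finite sequence of reflections about the numbers $m_j(\omega)$, including the empty sequence, sends $y$ to one of those numbers. All but countably many thresholds are generic, and the reflections preserve genericity. Only generic thresholds are considered below.

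A *block* is a range of indices $[u,v]$ obtained from $[0,w]$ by repeated halving, down to the unit blocks $[j-1,j]$. Given $\omega$ and $y$, a block is *falling* if $m_u>y>m_v$, *rising* if $m_u<y<m_v$, and *neutral* otherwise. An index $j$ is falling or rising if $[j-1,j]$ is. A falling block has one falling half and one neutral half, and likewise for a rising block. This allows two operations.

- $\mathrm{Descend}(J)$, for a block $J$ that is not neutral, passes repeatedly to the half that is not neutral. It returns the index of the unit block reached.
- $\mathrm{Match}(j)$, for a rising index $j$, starts from $[j-1,j]$ and passes to the parent block as long as the parent is rising. If it reaches $[0,w]$, it is undefined. Otherwise it stops at a rising block $J$ whose parent is neutral. The sibling $J'$ of $J$ is then falling, and the result is $\mathrm{Descend}(J')$.

Both operations inspect $O(\log 2w)$ slopes. The reason for this particular pairing is that it can be undone.

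**Lemma 2.2.** *For fixed $\omega$ and $y$, the map $\mathrm{Match}$ is injective on its domain. If $[0,w]$ is falling, then $\mathrm{Descend}([0,w])$ is not in its image.*

*Proof.* Start from $\mathrm{Match}(j)$ and climb as long as the parent is falling. The climb stops at $J'$, because the parent of $J'$ is neutral. This recovers $J$, and hence $j=\mathrm{Descend}(J)$. The same climb from $\mathrm{Descend}([0,w])$ ends at $[0,w]$, which has no sibling. $\square$

Algorithm 1 alternates this pairing with a reflection. If $j$ is falling, then $m_j<y<m_{j-1}$. Reflecting $y$ about $m_{j-1}$ and flipping $\omega_j$ therefore raises the threshold and makes $j$ rising.

> **Algorithm 1** $\mathrm{Reflect}(I,w,a)$, for $0<a\le 1/4$
>
> 1. Set $\Lambda=\log(2/a)$ and $T=\lceil 13\sqrt{w\Lambda}+\Lambda\rceil$.
> 2. Draw $\omega\in\{0,1\}^w$ and $y\in(1-a,1)$ uniformly. If $m_w(\omega)>y$, return $I$.
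> 3. Set $j\leftarrow\mathrm{Descend}([0,w])$.
> 4. Repeat $T$ times:
>    - Set $y\leftarrow 2m_{j-1}(\omega)-y$ and flip $\omega_j$.
>    - If $y\ge2$, return $I_j(\omega)$.
>    - If $\mathrm{Match}(j)$ is undefined, return $I$. Otherwise set $j\leftarrow\mathrm{Match}(j)$.
> 5. Return $I$.

The next lemma shows that the walk succeeds whenever random subintervals are of little use.

**Lemma 2.3.** *Suppose that, for uniformly random $\omega$,*
$$\Pr(m_w>1-a)\le\frac18,\qquad \mathbb E\gamma_w\le\frac a8,\qquad \frac1w\sum_{j=0}^{w-1}\mathbb E\gamma_j\le a.\tag{2.2}$$
*Then, with probability at least $1/2$, Algorithm 1 returns an interval of slope at least $2M(I)$.*

*Proof.* A *state* is a triple $(\omega,j,y)$. Give the states the measure $\nu$ that is the product of the uniform probability on $\omega$, counting measure on $j$, and Lebesgue measure on $y$.

The reflection step is a $\nu$-preserving bijection from falling states to rising states. The matching step fixes $(\omega,y)$ and is injective in $j$, so it also preserves $\nu$. Their composition $\Phi$ is thus an injective, measure-preserving partial map on the falling states.

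Let $\mathcal S$ be the set of states that step 3 can produce. The initial state has density $1/a$ on $\mathcal S$, and the missing probability corresponds to a return in step 2. By Lemma 2.2, $\mathcal S$ is disjoint from the image of $\Phi$. Since $\Phi$ is injective, the sets $\mathcal S,\Phi(\mathcal S),\Phi^2(\mathcal S),\dots$ are pairwise disjoint. Hence every measurable set $\mathcal A$ of falling states satisfies
$$\mathbb E[\text{number of iterations that start in }\mathcal A]\le\frac1a\sum_{n\ge0}\nu\big(\mathcal A\cap\Phi^n(\mathcal S)\big)\le\frac{\nu(\mathcal A)}a.\tag{2.3}$$

If the algorithm returns because $y\ge 2$, then $j$ is rising and $m_j>2$, as required. We bound the probabilities of the three other ways to return.

*A return in step 2.* This has probability at most $1/8$ by (2.2).

*An undefined match.* In this case $[0,w]$ is rising, so $1<y<\min\{m_w,2\}$. Moreover $j=\mathrm{Descend}([0,w])$ is determined by $(\omega,y)$. These states have measure at most $\mathbb E\gamma_w\le a/8$, and so do their preimages under the reflection step. By (2.3), the probability is at most $1/8$.

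*A return in step 5.* Put $\theta=\min\{1,\sqrt{\Lambda/w}\}$, so that $T\ge 12w\theta+\Lambda/\theta$. Write $z=y-1+2a$. While $1-a<y<2$ we have $a<z<2$. Call a falling state with $y$ in this range *short* if $m_{j-1}-y\le\theta z$, and *long* otherwise.

An iteration from a long state multiplies $z$ by more than $1+2\theta\ge e^\theta$, and no iteration decreases $z$. A run that reaches step 5 therefore has fewer than $\Lambda/\theta$ long iterations. It consequently has more than $12w\theta$ short ones.

In a short state $y<\min\{m_{j-1},2\}$, which gives $z\le\gamma_{j-1}+2a$. For fixed $(\omega,j)$, the short thresholds thus lie in an interval of length $\theta(\gamma_{j-1}+2a)$ ending at $m_{j-1}$. By (2.2), the short states have measure at most
$$\theta\sum_{j=1}^{w}\mathbb E(\gamma_{j-1}+2a)\le 3aw\theta .$$
By (2.3) and Markov's inequality, step 5 is reached with probability at most $1/4$.

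The three bounds sum to $1/2$. $\square$

To combine the walk with sampling, we assign each dyadic interval a score that rewards both slope and depth:
$$\Psi(I)=\log M(I)+\frac{3a}{w}\operatorname{depth}(I),\qquad \Psi(I)=-\infty\ \text{ if }M(I)\le0 .$$

> **Algorithm 2** $\mathrm{Zoom}(K,w,a)$
>
> Set $I\leftarrow[0,1]$. While $\operatorname{depth}(I)<K$:
>
> 1. Draw $\omega\in\{0,1\}^w$ and $j\in\{0,\dots,w-1\}$ uniformly. The candidates are $I$, $I_j(\omega)$, and $I_w(\omega)$.
> 2. With probability $a$, add the output of $\mathrm{Reflect}(I,w,a)$ as a candidate.
> 3. Replace $I$ by a candidate of highest score.
>
> Return $I$.

**Theorem 2.4.** *Let $h$ be $B$-Lipschitz with $h(1)-h(0)\ge1$, and suppose $\lambda=K/\log B\ge1$. Let $w\ge 1$ be the least power of two that is at least $\lambda^{2/3}/\log(8\lambda)$, and set $a=w/(4\lambda)$. Then Algorithm 2 returns an interval of positive slope and length at most $2^{-K}$. Its expected number of evaluations is*
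$$O\big(K^{1/3}(\log B)^{2/3}\log 2\lambda\big).$$

*Proof.* Since $\log(8\lambda)>2$, we have $w\le\lambda$ and hence $a\le1/4$. The score starts nonnegative and never decreases, so the slope stays positive.

We claim that each round raises the score by at least $a/16$ in conditional expectation. Note that $\log m_j\ge\gamma_j/2$ whenever $m_j\ge1$. There are four cases.

- Suppose the first inequality of (2.2) fails. With probability more than $1/8$, the candidate $I_w(\omega)$ gains at least $\log(1-a)+3a\ge a$.
- Suppose the second fails. The expected gain is at least $\mathbb E\gamma_w/2>a/16$.
- Suppose the third fails. The candidate $I_j(\omega)$ gives an expected gain of at least $a/2$.
- Suppose all three hold. By Lemma 2.3, the round gains at least $\log2$ with probability at least $a/2$.

This proves the claim. The depth never exceeds $K+w$, so the score never exceeds $\log B+3a(K+w)/w$. Let $\tau$ be the number of rounds. Applying optional stopping to $\min\{\tau,n\}$ and letting $n\to\infty$ yields
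$$\mathbb E\tau\le16\Big(\frac{\log B}{a}+\frac{3K}{w}+3\Big)=O(K/w).$$
Conditionally on the past, a round uses $O(1+aT\log2w)$ evaluations in expectation. The expected total is therefore
$$O\Big(\frac Kw+\frac{aK}{w}\,T\log 2w\Big)=O\Big(\Big(\frac\lambda w+T\log2w\Big)\log B\Big).$$
Finally, $w=\Theta(\lambda^{2/3}/\log 8\lambda)$ and $\Lambda\le\log8\lambda$, so $T=O(\lambda^{1/3})$. Both terms in the inner parentheses are $O(\lambda^{1/3}\log2\lambda)$. $\square$

Weak convexity enters only in passing from a short interval to a derivative.

**Corollary 2.5.** *Let $h$ be $B$-Lipschitz and $\kappa$-weakly convex, with $h(1)-h(0)\ge1$. Using $O(Q\log2r)$ evaluations of $h$ in expectation, one can produce a random point $t$, with an absolutely continuous law, such that $h'(t)\ge-1$ almost surely.*

*Proof.* Apply Theorem 2.4 with $K=\lceil\log_2\kappa\rceil$. This gives $[u,v]$ with $h(v)>h(u)$ and $v-u\le1/\kappa$. Draw $t$ uniformly from $[v-\frac{v-u}{4B},v]$. Then $h(t)-h(u)\ge-(v-u)/4$ and $t-u\ge(v-u)/2$. Almost surely $h$ is differentiable at $t$, and weak convexity gives
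$$h'(t)\ge\frac{h(t)-h(u)}{t-u}-\frac\kappa2(t-u)\ge-1.\qquad\square$$

We now return to $\mathbb R^d$.

**Theorem 2.6.** *Let $f$ be $L$-Lipschitz and $\rho$-weakly convex. The inner product problem can be solved with probability one using $O(Q\log 2r)$ function evaluations in expectation. Consequently, a $(\delta,\epsilon)$-stationary point can be found with probability one using an expected number*
$$O\Big(\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\,d\,\log^{5/3}\!\Big(\frac L\epsilon\Big)\,\log^{1/3}\!\Big(\frac{\delta\rho}\epsilon\Big)\,\log 2r\Big)$$
*of function and gradient evaluations.*

*Proof.* Define $h(t)=\frac{12}{\delta\epsilon}f(x-t\delta e)+5t$. This function is $17B$-Lipschitz and $17\kappa$-weakly convex, and (2.1) gives $h(1)-h(0)>1$. Multiplying $B$ and $\kappa$ by a constant changes $Q\log 2r$ by at most a constant factor. Take $t$ from Corollary 2.5 and set $z=x-t\delta e$. Almost surely $f$ is differentiable at $z$, and
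$$\langle\nabla f(z),e\rangle=\tfrac{\epsilon}{12}\big(5-h'(t)\big)\le\epsilon/2 .$$
The second assertion follows from Theorem 2.1. $\square$

The same search applies to the classical line search. Fix constants $0<c_1<c_2<1$, and let $\varphi\colon[0,\delta]\to\mathbb R$ satisfy $\varphi'(0)=-\epsilon$. An *Armijo–Wolfe step* is a point $t$ with
$$\varphi(t)\le\varphi(0)-c_1\epsilon t\qquad\text{and}\qquad\varphi'(t)\ge-c_2\epsilon.\tag{2.4}$$

**Corollary 2.7.** *Let $\varphi$ be $L$-Lipschitz with a $\rho$-Lipschitz derivative, and suppose the trial step $t=\delta$ violates the first inequality of (2.4). An Armijo–Wolfe step can be found with $O(Q\log2r)$ function evaluations in expectation, where the constant depends on $c_1$ and $c_2$.*

*Proof.* Let $c=(c_1+c_2)/2$ and $\psi(t)=\varphi(t)-\varphi(0)+c\epsilon t$. Then $\psi(\delta)>0$, while $\psi(t)\le0$ for $t\le2(1-c)\delta/\kappa$. Bisecting on the exponent $i$ in $s=2^{-i}\delta$ finds $s$ with $\psi(s)\le0<\psi(2s)$. This takes $O(\log\log 4\kappa)=O(Q)$ evaluations.

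Another $O(\log B)$ bisection steps give $[u,v]\subset[s,2s]$ with
$$\psi(u)\le0<\psi(v),\qquad v-u\le(c-c_1)s/(2B).$$
Since $\psi$ is $2L$-Lipschitz, every $t\in[u,v]$ satisfies $\psi(t)\le(c-c_1)\epsilon t$. This is the first inequality of (2.4).

Now apply Corollary 2.5 to
$$h(\sigma)=\frac{2\,\psi(u+\sigma(v-u))}{(c_2-c)\,\epsilon\,(v-u)}+\sigma ,$$
which is $O(B)$-Lipschitz and $O(\kappa)$-weakly convex, with $h(1)-h(0)>1$. The conclusion $h'(\sigma)\ge-1$ is the second inequality of (2.4) at $t=u+\sigma(v-u)$. $\square$

## 3 The Cube Root Is Necessary

We now turn to lower bounds. A query may reveal the germ of the function at the query point, so the bounds hold for every local oracle in the sense of [13]. All our hard instances come from one class of functions.

**Definition 2** (Staircase). A *$(B,\kappa)$-staircase* is a $C^1$ function $H\colon\mathbb R\to\mathbb R$ that is constant near $0$, satisfies $H(t+1)=H(t)+1$ and $0\le H'\le B$, and has a $\kappa$-Lipschitz derivative. A point is *flat* if $H$ is constant in a neighborhood of it.

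The aim is to make every query land on a flat point. We first do this in a discrete model. Consider a probability density on $[0,1]$ that is constant on each of finitely many equal cells. A *cell query* names a cell, and returns the density on it together with the total mass to its left.

**Lemma 3.1.** *For each integer $q\ge2$ there is a random probability density, bounded by $5q$ and constant on each of $(3q^3)^{4q^3}$ equal cells, with the following property. An adaptive algorithm that makes $n$ cell queries in total, to any number of independent copies, receives a positive density value with probability at most $14n/q$.*

The construction is given in Section 3.2. It leads to the following theorem.

**Theorem 3.2.** *There are absolute constants $c,B_0>0$ such that the following holds for $B_0\le B\le\kappa$. On $L$-Lipschitz functions with $\rho$-Lipschitz gradient, consider these tasks:*

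1. *solving the inner product problem, in any dimension;*
2. *finding an Armijo–Wolfe step, in the setting of Corollary 2.7;*
3. *querying points whose gradients have a convex combination of norm at most $\epsilon$, when $d=1$ and $\Delta\le2\delta\epsilon$.*

*For each task, a randomized algorithm with success probability $2/3$ needs at least*
$$c\min\{B,\ Q/\log2r\}\tag{3.1}$$
*queries, and a deterministic algorithm needs at least $c\log\kappa/\log\log\kappa$. If $d\ge B$, the bound (3.1) for the first task holds even when the algorithm need only output a vector $u\in\partial_\delta f(x)$ with $\langle u,e\rangle\le\epsilon/2$.*

The last sentence covers the oracle in the abstract form of [2, Definition 2]. The third task is one that both algorithms of [2] perform before they stop.

Letting $\kappa\to\infty$ in (3.1) gives the bound $\Omega(L/\epsilon)$ for Lipschitz functions. If instead $B_0\le\kappa<B$, we may apply the theorem with $B$ lowered to $\kappa$. The result is $\Omega(\log\kappa)$, so bisection is optimal in that range.

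### 3.1 Building Hard Staircases

We first nest the density of Lemma 3.1 inside itself, and show that the costs of the layers add.

**Lemma 3.3.** *Let $q\ge28$ and $k\ge1$ be integers. There is a random probability density $G\le(5q)^k$, constant on each of $(3q^3)^{4q^3k}$ equal cells, with the following property. An algorithm that makes at most $\lfloor q/28\rfloor k/2$ cell queries sees only the density value zero with probability at least $1/2$.*

*Proof.* Start with $G_0=1$ on the single cell $[0,1]$. To obtain $G_i$, multiply $G_{i-1}$ on each of its cells by an independent copy of the density of Lemma 3.1, with its domain rescaled to that cell. Call these the copies of *generation $i$*. This operation preserves the mass of every existing cell. Set $G=G_k$.

A cell query to $G$ can be answered by querying one copy from each of the generations $1,2,\dots$ in turn. We stop at the first zero value, since later generations then affect neither the density nor the mass to the left.

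Fix the algorithm's coins and put $n=\lfloor q/28\rfloor$. Let $\tau_i$ be the index of the first query that obtains a positive value from generation $i$, with $\tau_0=1$ and $\tau_i=\infty$ if there is none. Then $\tau_i$ is determined by generations $1,\dots,i$. No copy of generation $i$ is consulted before query $\tau_{i-1}$.

Condition on all generations other than $i$, and apply Lemma 3.1 to the queries $\tau_{i-1},\dots,\tau_{i-1}+n-1$. Averaging over the later generations gives
$$\Pr\big(\tau_i\ge\tau_{i-1}+n\ \big|\ \text{generations }1,\dots,i-1\big)\ge1/2 .$$
The number of indices $i$ for which this event occurs thus stochastically dominates a $\mathrm{Binomial}(k,1/2)$ variable. With probability at least $1/2$ that number is at least $k/2$, and then $\tau_k>nk/2$. $\square$

Smoothing turns this density into a staircase.

**Lemma 3.4.** *For $B$ above an absolute constant and $\kappa\ge B$, there is a random $(B,\kappa)$-staircase with the following property. If an algorithm makes at most $c'\min\{B,Q/\log2r\}$ queries, then with probability at least $1/2$ all of them are flat. Here $c'>0$ is an absolute constant.*

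*Proof.* Take $G$ from Lemma 3.3, and let $n_0$ be its number of cells. Compress its distribution to $[1/4,1/2]$, so that the cells have length $\ell=1/(4n_0)$. Let $F$ be the resulting distribution function on $[0,1]$, extended by $F(t+1)=F(t)+1$. Define
$$H(t)=\frac1\ell\int_t^{t+\ell}F(s)\,ds .$$
Then $H$ is constant near $0$ and $0\le H'\le4(5q)^k$. The Lipschitz constant of $H'$ is at most
$$16(5q)^kn_0\le\exp(17q^3k\log q).$$
The germ of $H$ at $t$ is determined by querying the cells that meet $[t,t+\ell]$ modulo $1$, and there are at most three of these. If $G$ vanishes on them, then $t$ is flat. So with probability at least $1/2$, the first $\lfloor q/28\rfloor k/6$ queries are all flat.

It remains to choose the parameters. Set
$$s=\min\{r^{1/3},B\},\qquad q=\max\{28,\lfloor s/20\rfloor\},\qquad k=\Big\lfloor\min\Big\{\frac{\log(B/4)}{\log5q},\ \frac{\log\kappa}{17q^3\log q}\Big\}\Big\rfloor .$$
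With this choice $H$ is a $(B,\kappa)$-staircase. For large $B$, both terms of the minimum are at least $1$ and are $\Omega(\log B/\log q)$. For the first term, this follows from $5q\le B/4$. For the second, use $\log\kappa\ge\log B$ if $q=28$, and $\log\kappa=r\log B\ge(20q)^3\log B$ otherwise.

Since $q=\Theta(s)$, we obtain $qk=\Omega(s\log B/\log2s)$. This is $\Omega(B)$ when $s=B$, and $\Omega(Q/\log 2r)$ when $s=r^{1/3}$. $\square$

Against a deterministic algorithm, a resisting oracle in the spirit of [7] does much better.

**Lemma 3.5.** *For every deterministic algorithm making $n$ queries, there is a $(6,\,48(16n)^n)$-staircase on which all its queries are flat.*

*Proof.* We maintain a periodic family of disjoint closed intervals, called plateaus, on each of which $H$ has a prescribed constant value. Initially $H=i$ on $[i-\frac14,i+\frac14]$ for each integer $i$. Linear interpolation across the gaps then has slope $2$. Let $\ell$ denote the current length of the shortest gap.

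A query $t$ is handled in two steps, each repeated periodically.

1. If $t$ is at distance at least $\ell/(8n)$ from every plateau, add the one-point plateau $\{t\}$ at the interpolated height, and update $\ell$. The slopes do not change.
2. Now $t$ is at distance less than $\ell/(8n)$ from some plateau. Widen that plateau by $\ell/(4n)$ on both sides,, so that $t$ is interior to it, and answer with the constant germ.

In the second step each gap loses at most a fraction $1/(2n)$ of its length. After $n$ queries, all slopes are at most $2(1-\frac1{2n})^{-n}\le4$, and $\ell\ge\frac12(16n)^{-n}$.

Fill each gap with an affine image of $\sigma\mapsto3\sigma^2-2\sigma^3$ on $[0,1]$. The resulting function agrees with all the answers. It satisfies $0\le H'\le6$, and $H'$ is $(24/\ell)$-Lipschitz. $\square$

*Proof of Theorem 3.2.* Let $H$ be a $(B/2,\kappa/2)$-staircase from Lemma 3.4 or Lemma 3.5. Halving the parameters affects the bounds only by constant factors. We count an output point as one more query.

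For the first task, take
$$f(z)=\epsilon z_1-\delta\epsilon H(z_1/\delta),\qquad x=0,\qquad e=e_1 .$$
Then $f(-\delta e)=f(0)$, so (2.1) holds. Wherever $z_1/\delta$ is flat, $\langle\nabla f(z),e\rangle=\epsilon$.

For the second task, take $\varphi(t)=\delta\epsilon H(t/\delta)-\epsilon t$. Then $\varphi'(0)=-\epsilon$ and $\varphi(\delta)=\varphi(0)$. Wherever $t/\delta$ is flat, $\varphi'(t)=-\epsilon<-c_2\epsilon$.

For the third task, take $f(t)=2\epsilon t-2\delta\epsilon H(t/\delta)$. This function is $\delta$-periodic with $f'\le 2\epsilon$, so its oscillation is at most $2\delta\epsilon$. Wherever $t/\delta$ is flat, $f'(t)=2\epsilon$.

All three functions are $L$-Lipschitz with $\rho$-Lipschitz gradient, and a query to any of them is simulated by one query to $H$. Each task requires a point that is not flat. The two lemmas now give the stated bounds.

For the last assertion, write $z=(t,\xi)\in\mathbb R\times\mathbb R^{d-1}$. Draw $\theta$ uniformly from the unit ball of $\mathbb R^{d-1}$, independently of $H$, and set
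$$f(t,\xi)=\epsilon t-\delta\epsilon H\big((t+\langle\theta,\xi\rangle)/\delta\big).$$
The same regularity bounds hold, and so does (2.1) for $x=0$ and $e=e_1$. Every $u\in\partial_\delta f(0)$ has the form $\epsilon e_1-\epsilon s(1,\theta)$. A valid output has $s\ge1/2$, and therefore determines $\theta$.

Conditionally on $\theta$, Lemma 3.4 shows that all queries are flat with probability at least $1/2$. On that event, the run coincides with one against an oracle that always returns the affine germ with the correct value and gradient $\epsilon e_1$. Given $H$ and the coins, the output of this second run depends on $\theta$ through at most $cB\le d-2$ adaptively chosen linear measurements. The conditional law of $\theta$ then has no atoms, so this output is valid with probability zero. The overall success probability is thus at most $1/2$. $\square$

### 3.2 Hiding the mass: proof of Lemma 3.1

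The density is produced by a process on a tree. Along a typical path the mass drains slowly into rare spikes, while random fluctuations conceal where the spikes are. We use the following classical bound.

**Theorem 3.6** (Kingman [9]). *If $X_1,X_2,\dots$ are i.i.d. with mean $-\mu<0$ and variance $\sigma^2$, then*
$$\mathbb E\sup_{n\ge0}\sum_{i=1}^nX_i\le\frac{\sigma^2}{2\mu}.$$

*Proof of Lemma 3.1.* Put $p=1/q$, $N=3q^3$, and $D=4q^3$. Subdivide $[0,1]$ according to the complete $N$-ary tree of depth $D$.

*Construction.* Every node of depth less than $D$ independently draws a *deposit*, which distributes $N$ units among its children:

- For each of the left, middle, and right thirds of the children, with probability $(1-p)/3$ every child in that third receives $3$ units.
- With the remaining probability $p$, one uniformly chosen child in the middle third receives all $N$ units. We call this deposit a *spike*.

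Each node reached by the following process has an integer *load*. The root has load $q^2$. A node is *terminal* if its load is $0$, its load is at least $2q^2$, or its depth is $D$. If a node of load $b$ is not terminal, each child has load $b-1$ plus its share of the deposit.

The average load of the children equals the load of their parent. Assigning the value $\text{load}/q^2$ to each terminal interval therefore defines a probability density. It is bounded by $(2q^2+N)/q^2\le5q$.

*A stronger oracle.* A cell query specifies a path from the root of one copy, which we follow until it reaches a terminal node. At each nonterminal node on the path, we reveal a pair of numbers: the amount deposited to the left of the child taken, and the amount deposited on that child. These pairs determine the answer to the query.

In addition, if the path leaves the previously visited part of the tree, we reveal the whole deposit at the node where it leaves. Call this the *branching node* of the query. A spike is *exposed* if it is revealed at a branching node, or if a path enters the child that received it.

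Fix the algorithm's coins. Every transcript is an intersection of events that each concern a single deposit, so the deposits remain independent given the transcript. Moreover, each visited nonterminal node either has its whole deposit revealed, or has been left through only one child.

*Spikes are rarely exposed.* Suppose that no spike has been exposed so far, and consider a node for which only one pair is known. A spike that misses the child taken produces the pair $(0,0)$ or $(N,0)$.

In the first case the child lies in the left or middle third, so a deposit on the right third produces the same pair. In the second case the child lies in the middle or right third, so a deposit on the left third produces the same pair. The conditional probability of a spike at this node is therefore at most
$$\frac{p}{(1-p)/3}\le6p .$$

A query has at most one branching node. At each newly visited node, it enters a spike with probability at most $3p/N$. Hence it exposes the first spike with conditional probability at most $6p+3pD/N=10p$. Over $n$ queries, the probability of any exposure is at most $10n/q$.

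*The fluctuations are hard to exploit.* Give a node the score $\text{load}+p\cdot\text{depth}/2$. Let $R$ be the largest score of a root or a visited node, so that initially $R=q^2$. A terminal node with positive load has load at least $2q^2$ or depth $D$. In both cases its score is at least $2q^2$.

Consider a query at the end of which no spike has been exposed. Its first newly visited node, if there is one, has score at most $R+3$. Each subsequent step changes the score by $3\chi-1+p/2$. Here $\chi$ indicates that the deposit is spread over the third containing the child taken.

The path is chosen before these deposits are seen. The indicators are therefore independent Bernoulli variables of mean $(1-p)/3$, independent of the past. The increments have mean $-p/2$ and variance $(1-p)(2+p)\le2$.

For the $i$th query, let $W_i\ge 0$ be the largest partial sum of these increments, defined whether or not a spike is exposed. Theorem 3.6 gives $\mathbb EW_i\le2q$. In the absence of exposure, that query raises $R$ by at most $3+W_i$.

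Obtaining a positive value without exposing a spike thus requires $\sum_{i\le n}(3+W_i)\ge q^2$. By Markov's inequality, this has probability at most $n(2q+3)/q^2\le4n/q$. Adding the probability of exposure gives $14n/q$. $\square$
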